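# Complete Calculation of Entailed Rank Constraints in Partially Non-Linear and Cyclic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Extended Trek Separation Theorem (Spirtes, 2013) bounds the rank of a sub-matrix of the covariance matrix when a structural equation model is linear and acyclic below a pair of choke sets. We determine all of the entailed rank constraints for any directed graph, cyclic or not, any specification of which edges may be non-linear, and any specification of which errors are additive and Gaussian. The largest possible rank is the size of a smallest trek separator in an explicit mixed graph, and it is found by one maximum flow computation. With unrestricted errors, this shows that a form of linearity below the choke sets is necessary as well as sufficient. With Gaussian errors, further constraints are entailed. For any fixed error distributions with finite moments and infinite support, the largest rank is attained almost everywhere in a finite-dimensional family of additive models.

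## 1 INTRODUCTION

Latent variables can be detected through the low rank of sub-matrices of the covariance matrix of their indicators. Several causal search algorithms work in this way (Silva et al., 2006; Kummerfeld & Ramsey, 2016; Huang et al., 2022). To interpret their output, one needs to know which rank constraints a model entails and which it does not.

For linear models the answer is trek separation. Sullivant et al. (2010) proved this for acyclic graphs, and the expansions of Draisma et al. (2013) cover graphs with cycles and correlated errors. Spirtes (2013) showed that trek separation still bounds the rank if the model is linear and acyclic only below the choke sets. Wang (2023) removed the requirement of acyclicity.

Other work on non-linear models uses information beyond the covariance matrix. Rothenhäusler et al. (2018) characterize distributional equivalence of partially linear additive models with Gaussian errors. Prashant et al. (2025) use the rank of the Jacobian of a conditional expectation, and Li et al. (2026) use the rank of a cross-Hessian of the log-density.

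The results of Spirtes and Wang leave three questions about covariance ranks unanswered:

- What is the rank when small choke sets exist but the model is non-linear below them? The converse given by Spirtes applies only when no small choke sets exist.
- Is linearity below some pair of choke sets necessary for a rank constraint?
- How does the answer depend on the distributions of the errors?

This paper answers all three. We associate a mixed graph with a partially non-linear model, and prove that a rank constraint is entailed if and only if the corresponding trek separation holds in that graph. For acyclic graphs, and for all graphs when the errors are unrestricted, the mixed graph also determines every other polynomial constraint on the covariances. The main work is in the converse. Linear models do not in general attain the largest rank, so it has to be attained by non-linear ones.

Section 2 defines the models and recalls the theorem of Spirtes. Section 3 states the new criterion and gives examples. Section 4 shows that violations of the corresponding faithfulness condition have measure zero. Section 5 lists open questions. All proofs are in the Appendix.

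## 2 STRUCTURAL EQUATION MODELS

Let $G$ be a finite directed graph with vertex set $\mathbf V$. Cycles are allowed, but self-loops are not. Write $\mathbf{Pa}$ for parents and $\mathbf{An}$ for ancestors, where every vertex is its own ancestor. A set is *ancestral* if it contains the ancestors of its members. A *walk* follows the direction of the edges, may repeat vertices, and may consist of one vertex.

A *marked graph* $\mathcal G=\langle G,\mathbf N,\boldsymbol\Gamma\rangle$ consists of $G$, a set $\mathbf N(v)\subseteq\mathbf{Pa}(v)$ for each $v$, and a set $\boldsymbol\Gamma\subseteq\mathbf V$. The edge $u\to v$ is *marked* if $u\in\mathbf N(v)$. A structural equation model for $\mathcal G$, or *$\mathcal G$-SEM*, has jointly independent real errors $\varepsilon_v$, Borel functions $f_v$, and equations

$$X_v=\sum_{u\in\mathbf{Pa}(v)}\lambda_{vu}X_u+f_v(X_{\mathbf N(v)})+\varepsilon_v,\quad \varepsilon_v\text{ Gaussian},\qquad v\in\boldsymbol\Gamma,\tag{1}$$

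$$X_v=\sum_{u\in\mathbf{Pa}(v)}\lambda_{vu}X_u+f_v(X_{\mathbf N(v)},\varepsilon_v),\qquad v\notin\boldsymbol\Gamma.\tag{2}$$

Thus unmarked edges act linearly, and marked edges may act in any way. Taking $\boldsymbol\Gamma=\varnothing$ leaves the errors unrestricted.

Let $\Lambda=(\lambda_{vu})$. We assume that the $X_v$ have finite variances and that $I-\Lambda$ is invertible. We also assume that the equations of each ancestral set have exactly one solution for each value of its errors. The last two conditions are automatic when $G$ is acyclic. Unique solvability gives a *reduced form*: $X_v$ is a Borel function of the errors of $\mathbf{An}(v)$.

Write $\Sigma$ for the covariance matrix of $X$, and $\operatorname{cov}(\mathbf A,\mathbf B)$ for its sub-matrix with rows $\mathbf A$ and columns $\mathbf B$. The two sets may overlap, and the remaining variables may be latent. A constraint is *entailed by $\mathcal G$* if it holds in every $\mathcal G$-SEM.

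A *mixed graph* has both directed and bidirected edges. Its linear SEMs have covariance matrices $(I-L)^{-1}\Psi(I-L)^{-\top}$. Here $L_{vu}=0$ unless $u\to v$, and $\Psi$ is positive definite with off-diagonal entries only at bidirected edges.

A *trek* from $\mathbf A$ to $\mathbf B$ is a pair of walks, a left side ending in $\mathbf A$ and a right side ending in $\mathbf B$, whose first vertices are equal or joined by a bidirected edge. The pair $(\mathbf C_A;\mathbf C_B)$ *t-separates* $\mathbf A$ from $\mathbf B$ if every such trek meets $\mathbf C_A$ on its left side or $\mathbf C_B$ on its right side. The *size* of the pair is $\#\mathbf C_A+\#\mathbf C_B$.

Let $\mathbf D$ be the set of vertices outside $\mathbf C_A$ that lie on directed paths from $\mathbf C_A$ to $\mathbf A$. A model is *linear and acyclic (LA) below* $\mathbf C_A$ if two conditions hold. No member of $\mathbf D$ lies on a cycle, and each member is a linear function of its parents in $\mathbf D\cup\mathbf C_A$ plus a function of its other parents and its error. The definition for $\mathbf C_B$ is the same, with $\mathbf B$ in place of $\mathbf A$.

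**Theorem 1 (Spirtes, 2013):** Suppose that $(\mathbf C_A;\mathbf C_B)$ t-separates $\mathbf A$ from $\mathbf B$ in $G$. If a model over $G$ with independent errors, finite variances and a reduced form is LA below both sets, then $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le\#\mathbf C_A+\#\mathbf C_B$.

## 3 A COMPLETE TREK SEPARATION THEOREM

For each vertex $v$, define

$$\mathbf U(v)=\mathbf{An}(\mathbf N(v)),\qquad \mathbf P(v)=\mathbf N(v)\cup\bigcup_{w\in\mathbf U(v)}\mathbf N(w),\qquad \mathbf R(v)=\mathbf U(v)\cup(\{v\}\setminus\boldsymbol\Gamma).$$

So $p\in\mathbf P(v)$ when some walk from $p$ to $v$ begins and ends with a marked edge. The set $\mathbf R(v)$ indexes the errors on which the term $f_v$ can depend.

The *associated mixed graph* $G^*$ has vertex set $\mathbf V$ and the following edges:

1. every edge of $G$;
2. $p\to v$ whenever $p\in\mathbf P(v)$ and $p\ne v$;
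3. $v\leftrightarrow w$ whenever $\mathbf R(v)\cap\mathbf R(w)\ne\varnothing$ and $v\neq w$.

Let $r^*(\mathbf A,\mathbf B)$ be the smallest size of a pair that t-separates $\mathbf A$ from $\mathbf B$ in $G^*$. It is a maximum number of vertex-disjoint paths in a graph on $2\,\#\mathbf V$ vertices (Lemma 2), so one maximum flow computation finds it.

**Theorem 2:** In every $\mathcal G$-SEM, $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le r^*(\mathbf A,\mathbf B)$ for all $\mathbf A,\mathbf B\subseteq\mathbf V$.

The converse holds even if the error distributions are prescribed up to scale. An *error system* for $\mathcal G$ is a family of independent variables $\zeta_v$ with mean zero, finite moments of all orders and infinite support, such that $\zeta_v$ is Gaussian exactly when $v\in\boldsymbol\Gamma$.

**Theorem 3:** For every marked graph $\mathcal G$ and every error system for $\mathcal G$, there is a $\mathcal G$-SEM of the form

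$$X_v=\sum_{u\in\mathbf{Pa}(v)}\lambda_{vu}X_u+\sum_{u\in\mathbf N(v)}g_{u\to v}(X_u)+\sigma_v\zeta_v,\tag{3}$$

with $\sigma_v>0$ and bounded analytic functions $g_{u\to v}$, in which $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)=r^*(\mathbf A,\mathbf B)$ for all $\mathbf A,\mathbf B\subseteq\mathbf V$ simultaneously.

Together the two theorems give the complete criterion:

$$\mathcal G\text{ entails }\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le r\quad\Longleftrightarrow\quad r^*(\mathbf A,\mathbf B)\le r.$$

Since $\mathbf A$ and $\mathbf B$ may overlap, this also determines which partial correlations are entailed to vanish.

To compare the criterion with Theorem 1, call $(\mathbf C_A;\mathbf C_B)$ a *linear choke pair* if

- it t-separates $\mathbf A$ from $\mathbf B$ in $G$;
- every walk from $\mathbf C_A$ to $\mathbf A$ that visits $\mathbf C_A$ only at its start uses only unmarked edges; and
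- the same holds for $\mathbf C_B$ and $\mathbf B$.

**Corollary 1:** If $\boldsymbol\Gamma=\varnothing$, then $\mathcal G$ entails $\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\le r$ if and only if there is a linear choke pair of size at most $r$.

The "if" direction is close to the results of Spirtes (2013) and Wang (2023). It gives Theorem 1 on marking every edge that LA does not require to be linear, because for $\boldsymbol\Gamma=\varnothing$ the proof of Theorem 2 needs only a reduced form in place of unique solvability. The "only if" direction shows that, with unrestricted errors, rank constraints have no other source.

**Example 1.** Let $\mathbf A$ and $\mathbf B$ be disjoint sets of pure indicators of one latent variable. Suppose that $a$ of the edges into $\mathbf A$ and $b$ of the edges into $\mathbf B$ are marked. In $G^*$ any two non-linear indicators are joined by a bidirected edge, and

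$$r^*(\mathbf A,\mathbf B)=\min\{\#\mathbf A,\ \#\mathbf B,\ 1+\min(a,b)\}.$$

This example also shows why Theorem 3 asks for infinite support. Every function of a binary latent variable is affine, so such a variable gives rank at most 1.

**Example 2.** Take latent variables $L_1\to L_3\leftarrow L_2$ with linear indicators $L_1\to X_1$ and $L_2\to X_2$, and add marked edges $L_3\to X_3$ and $L_3\to X_4$. Let $\mathbf A=\{X_1,X_2\}$ and $\mathbf B=\{X_3,X_4\}$. There is no linear choke pair of size 1.

If $L_1,L_2\in\boldsymbol\Gamma$ and both edges into $L_3$ are unmarked, then $(\varnothing;\{L_3\})$ t-separates $\mathbf A$ from $\mathbf B$ in $G^*$, so the tetrad difference vanishes. This is an instance of the proportionality of regression coefficients observed by Brillinger (1982).

If $L_1\notin\boldsymbol\Gamma$, then $G^*$ contains $L_1\leftrightarrow X_3$. If $L_1\to L_3$ is marked, then $G^*$ contains $L_1\to X_3$. In either case $r^*=2$. So a non-linearity above the choke set can destroy this constraint.

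In many cases $G^*$ captures more than ranks.

**Theorem 4:** Suppose that $\boldsymbol\Gamma=\varnothing$, or that no strongly connected component of $G$ contains two marked edges (for example, $G$ is acyclic). Then a polynomial equation in the entries of $\Sigma$ is entailed by $\mathcal G$ if and only if it holds in every linear SEM over $G^*$.

## 4 FAITHFULNESS

Call a $\mathcal G$-SEM *rank-faithful* if every rank constraint that holds in it is entailed by $\mathcal G$. Equivalently, every $\operatorname{cov}(\mathbf A,\mathbf B)$ has rank $r^*(\mathbf A,\mathbf B)$. Spirtes (2013) argues from analyticity that violations of faithfulness have measure zero for models that are LA below their choke sets. The corresponding statement holds for every marked graph.

Fix an error system and an integer $d$. Consider the models (3) in which, for each marked edge $e$,

$$g_e(x)=q_e(x)\exp(-\tau x^2),\qquad \deg q_e\le d.$$

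The free parameters are $\Lambda$, the scales $\sigma_v>0$, the number $\tau>0$, and the coefficients of the polynomials $q_e$. Call a parameter value *admissible* if $I-\Lambda$ is invertible and, in the Euclidean operator norm,

$$\|(I-\Lambda)^{-1}\|\sum_e\sup_x|g_e'(x)|<1.\tag{4}$$

By the contraction mapping theorem, each admissible value defines a $\mathcal G$-SEM.

**Theorem 5:** For every marked graph and error system there is a $d_0$ such that, for all $d\ge d_0$, Lebesgue almost every admissible parameter value gives a rank-faithful model. If $G$ is acyclic, the same holds for the polynomial models with $\tau=0$, without the restriction (4).

So, among error distributions with finite moments and infinite support, the typical ranks depend only on which errors are Gaussian.

## 5 OPEN QUESTIONS

The entailed rank constraints have been determined for every marked graph, but the other polynomial constraints only under the hypothesis of Theorem 4. The remaining case combines Gaussian errors with several non-linear edges in one feedback component.

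The degree $d_0$ is not made explicit here. Families of small fixed degree can satisfy additional rank constraints, and it would be useful to characterize them. The same question arises for prescribed errors with heavy tails or finite support. Finally, Theorem 5 does not say how far from zero the non-vanishing determinants are, which matters for tests at realistic sample sizes.

## 6 APPENDIX

Put $T=(I-\Lambda)^{-1}$. Since $T$ is a polynomial in $\Lambda$, we have $T_{vw}=0$ unless $w\in\mathbf{An}(v)$. Call $\Lambda$ *regular* if $T_{vw}\neq0$ whenever $w\in\mathbf{An}(v)$. Small positive coefficients are regular, so regularity holds outside a proper algebraic set.

We use four linear spaces of $\mathbf V\times\mathbf V$ matrices:

- $\mathcal P$: the $(v,p)$ entry is zero unless $p\in\mathbf P(v)$.
- $\mathcal O$: the $(v,w)$ entry is zero unless $\mathbf R(v)\cap\mathbf R(w)\ne\varnothing$.
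- $\mathcal Q$: the $(v,p)$ entry is zero unless $p=v$ or $p\to v$ in $G^*$.
- $\mathcal W$: the matrix is symmetric, and the $(v,w)$ entry is zero unless $v=w$ or $v\leftrightarrow w$ in $G^*$.

For $H\in\mathcal P$, the entry $(HT)_{vx}$ is zero unless $x\in\mathbf U(v)$. If $x\in\mathbf U(v)$, then $\mathbf P(x)\subseteq\mathbf P(v)$ and $\mathbf R(x)\subseteq\mathbf R(v)$. Hence

$$\mathcal P\,T\,\mathcal P\subseteq\mathcal P,\qquad \mathcal P\,T\,\mathcal O\subseteq\mathcal O.\tag{5}$$

Put $F=I+HT$ and $\bar F=I+TH$. These matrices have the same determinant, and $TF=\bar FT$. Suppose they are invertible. By (5), left multiplication by $F$ is a bijection of $\mathcal P$ and of $\mathcal O$, and right multiplication by $\bar F$ is a bijection of $\mathcal P$. By transposition, right multiplication by $F^\top$ is a bijection of $\mathcal O$. Moreover,

$$Q:=(TF)^{-1}=I-\Lambda-F^{-1}H\in\mathcal Q.\tag{6}$$

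Lemmas 1 and 2 give the upper bound. Lemmas 3 and 4 reduce the converse to a question about an explicit rational family of matrices, and Lemma 5 answers that question.

The first lemma combines two known devices: treating non-linear terms as part of the errors (Spirtes, 2013; Wang, 2023), and projecting onto Gaussian regressors (Brillinger, 1982).

**Lemma 1:** The covariance matrix of any $\mathcal G$-SEM is a limit of matrices $Q^{-1}\Psi Q^{-\top}$ with $Q\in\mathcal Q$ invertible and $\Psi\in\mathcal W$.

**Proof.** We may center the Gaussian errors. Let $\varepsilon^0$ be $\varepsilon$ with its entries outside $\boldsymbol\Gamma$ replaced by zero, and let $h_v$ be the value of the term $f_v$. Then $X=T(\varepsilon^0+h)$, and $h$ has finite variance. Put $Z^0=T\varepsilon^0$.

We claim that $h_v$ is a function of $Z^0_{\mathbf P(v)}$ and the errors outside $\boldsymbol\Gamma$. Let $\xi$ be a vector supported on $\boldsymbol\Gamma$ with $(T\xi)_{\mathbf P(v)}=0$. Suppose $x$ solves the equations of the ancestral set $\mathbf U(v)$ with errors $\varepsilon$. Then $x+(T\xi)_{\mathbf U(v)}$ solves them with errors $\varepsilon+\xi$, because no argument of any $f_w$ with $w\in\mathbf U(v)$ changes. By uniqueness, adding $\xi$ to the errors does not change $X_{\mathbf N(v)}$, and so does not change $h_v$. This proves the claim.

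Choose $H\in\mathcal P$ by linear regression, so that $\tilde h_v=h_v-(HZ^0)_v$ is uncorrelated with $Z^0_{\mathbf P(v)}$. Each entry of the Gaussian vector $\varepsilon^0$ is a linear combination of $Z^0_{\mathbf P(v)}$ plus a remainder independent of $(Z^0_{\mathbf P(v)},\varepsilon_{\mathbf V\setminus\boldsymbol\Gamma})$. The claim therefore gives $\operatorname{cov}(\tilde h,\varepsilon^0)=0$.

Also, $\tilde h_v$ is a function of the errors of $\mathbf R(v)$, so $\Theta=\operatorname{cov}(\tilde h)$ lies in $\mathcal O$. Let $D=\operatorname{cov}(\varepsilon^0)$. Since $X=T(F\varepsilon^0+\tilde h)$,

$$\Sigma=T(FDF^\top+\Theta)T^\top.$$

If $F$ is invertible, this equals $Q^{-1}\Psi Q^{-\top}$, with $Q$ as in (6) and $\Psi=D+F^{-1}\Theta F^{-\top}\in\mathcal W$. Otherwise replace $H$ by $tH$ and let $t\to1$, noting that $I+tHT$ is singular for only finitely many $t$. Q.E.D.

The next lemma uses the doubled graph of Sullivant et al. (2010). It has vertices $v^L$ and $v^R$ for each $v\in\mathbf V$. It has edges $v^L\to p^L$ and $p^R\to v^R$ for each edge $p\to v$ of $G^*$, and an edge $v^L\to w^R$ whenever $v=w$ or $v\leftrightarrow w$. Walks from $\mathbf A^L$ to $\mathbf B^R$ correspond to treks of $G^*$.

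For $Q\in\mathcal Q$ and $\Psi\in\mathcal W$, index the rows and columns of

$$M(Q,\Psi)=\begin{pmatrix}Q&-\Psi\\0&Q^\top\end{pmatrix}$$

by $\mathbf V^L\cup\mathbf V^R$. A position is *allowed* if it is diagonal or is an edge of the doubled graph. All other entries of $M$ are zero. A *transversal* of a square sub-matrix is a set of allowed positions with exactly one in each row and each column. For $\#\mathbf A'=\#\mathbf B'$, let $M[\mathbf A',\mathbf B']$ be obtained by deleting the rows $\mathbf B'^R$ and the columns $\mathbf A'^L$.

**Lemma 2:** If $Q$ is invertible, then

$$\det\,(Q^{-1}\Psi Q^{-\top})_{\mathbf A',\mathbf B'}=\pm\frac{\det M[\mathbf A',\mathbf B']}{\det M}.$$

Furthermore, $r^*(\mathbf A,\mathbf B)$ is the largest common size of subsets $\mathbf A'\subseteq\mathbf A$ and $\mathbf B'\subseteq\mathbf B$ for which $M[\mathbf A',\mathbf B']$ has a transversal.

**Proof.** The upper right block of $M^{-1}$ is $Q^{-1}\Psi Q^{-\top}$, so the formula is Jacobi's identity for complementary minors.

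A transversal is a bijection from the remaining rows to the remaining columns. Iterating it from each vertex of $\mathbf A'^L$ gives vertex-disjoint paths ending in $\mathbf B'^R$. Conversely, such paths, together with the diagonal positions of the unused vertices, form a transversal. By Menger's theorem, the largest number of vertex-disjoint paths from $\mathbf A^L$ to $\mathbf B^R$ equals the smallest size of a vertex set meeting all such paths. That size is $r^*(\mathbf A,\mathbf B)$. Q.E.D.

For the converse, fix an error system. Put $\varepsilon_v=\sigma_v\zeta_v$ and $Z=T\varepsilon$. For a marked edge $e=(u\to v)$, call $u$ its *tail*, write $Z_e=Z_u$ and $X_e=X_u$, and let $E_e$ be the matrix unit at position $(v,u)$. A non-empty set of marked edges is *rooted* if their tails have a common ancestor.

For a tuple of functions $g=(g_e)$, let $\mu(g)$ be the vector with components

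$$\begin{aligned}
a_{e,w}&=\operatorname{cov}(g_e(Z_e),\varepsilon_w)&&(w\notin\boldsymbol\Gamma\text{ an ancestor of the tail of }e),\\
b_{e,e'}&=\operatorname{cov}(g_e(Z_e),g_{e'}(Z_{e'}))&&(\{e,e'\}\text{ rooted and unordered, possibly }e=e'),\\
c_{\mathbf S}&=\mathbb E\prod_{e\in\mathbf S}g_e'(Z_e)&&(\mathbf S\text{ rooted}).
\end{aligned}$$

**Lemma 3:** There is a $d_0$ such that, for almost every $(\Lambda,\sigma)$, the restriction of $\mu$ to tuples of polynomials of degree at most $d_0$ has a surjective differential at some point.

**Proof.** In bounded degree, the entries of the Jacobian of $\mu$ are polynomials in $T$, $\sigma$ and the coefficients of $g$. So it suffices to fix a regular $\Lambda$ and find one $\sigma$ and one polynomial tuple $g$ at which the differentials of the components are linearly independent.

It further suffices to treat each marked edge $e$ separately, and to find $(\sigma,g)$ at which the components involving $e$ have independent partial differentials with respect to $g_e$. Indeed, in large enough degree each of these conditions then holds outside a proper algebraic set, so they all hold at a common point. A linear relation at that point, restricted to $g_e$, has coefficient zero on every component involving $e$.

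Fix $e$, with tail $u$. The partial differentials are linear functionals of a polynomial $\gamma$, the variation of $g_e$. Set aside the one coming from $b_{e,e}$, and let $m$ be the number of the others. Each of those is multilinear in $(g_{e'})_{e'\in\mathbf S}$ for some set $\mathbf S\not\ni e$, which we call its *type*.

*Step 1: the empty type.* These functionals are $\mathbb E\gamma'(Z_u)$ and $\operatorname{cov}(\gamma(Z_u),\varepsilon_w)$ for $w\in\mathbf{An}(u)\setminus\boldsymbol\Gamma$. Apply them term by term to the formal series $\exp(sx)$, and divide by the formal series $\mathbb E\exp(sZ_u)$. The results are

$$s\qquad\text{and}\qquad\sum_{j\ge1}\kappa_{w,j+1}\,\sigma_w^{j+1}\,T_{uw}^j\,\frac{s^j}{j!},$$

where $\kappa_{w,j}$ is the $j$th cumulant of $\zeta_w$.

A non-degenerate distribution with all moments finite and only finitely many non-zero cumulants is Gaussian (Marcinkiewicz, 1939). So we can choose distinct integers $j_w\ge2$ with $\kappa_{w,j_w+1}\ne0$. Form the square matrix whose $(w,w')$ entry is the coefficient of $s^{j_{w'}}$ in the series for $w$. In its determinant, the monomial $\prod_w\sigma_w^{j_w+1}$ comes only from the diagonal and has a non-zero coefficient. The series $s$ contains none of these powers. Hence the functionals of empty type are independent for $\sigma$ outside a proper algebraic set.

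*Step 2: one non-empty type.* Let $\mathbf S$ be a type of size $k\ge1$. The number $t$ of functionals of this type is 2 if $k=1$, and 1 otherwise. We claim that for every $n$ there are $n$ polynomials for each $e'\in\mathbf S$ such that the $tn^k$ functionals obtained by substituting them for the $g_{e'}$ are independent, for $\sigma$ outside a proper algebraic set.

The functionals depend polynomially on $\sigma$, so it is enough to check one real value of $\sigma$. Let $w$ be a common ancestor of the tails of $\mathbf S\cup\{e\}$. Take $\sigma_w=1$ and all other scales zero. By regularity, each relevant $Z_{e'}$ is a non-zero multiple of $\zeta=\zeta_w$. After rescaling the arguments of the polynomials, we may assume that all of them equal $\zeta$. Infinite support gives $\mathbb E\,q(\zeta)^2>0$ for every non-zero polynomial $q$.

If $k\geq2$, give the $j$th member of $\mathbf S$ polynomials with derivatives $x^{in^{j-1}}$, for $0\le i<n$. The $n^k$ products of derivatives are distinct monomials. A non-trivial combination of the functionals is therefore $\mathbb E[q(\zeta)\gamma'(\zeta)]$ for some $q\ne0$, and it is non-zero at $\gamma'=q$.

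If $k=1$, the two functionals are

$$\alpha(q)(\gamma)=\operatorname{cov}(q(\zeta),\gamma(\zeta)),\qquad\beta(q)(\gamma)=\mathbb E[q'(\zeta)\gamma'(\zeta)].$$

We show that for any finite-dimensional space $\mathcal F$ of functionals, some $q$ makes $\alpha(q)$ and $\beta(q)$ independent modulo $\mathcal F$. The $n$ polynomials can then be chosen one at a time.

Suppose there is no such $q$, and work modulo $\mathcal F$. The map $\alpha$ has infinite rank, and $\beta(q)=c(q)\alpha(q)$ whenever $\alpha(q)\ne0$. If $\alpha(q_1)$ and $\alpha(q_2)$ are independent, then considering $q_1+q_2$ shows that $c(q_1)=c(q_2)$. Any two non-zero values of $\alpha$ are each independent of a third, so $c$ is constant. Thus $\beta-c\alpha$ vanishes off a proper subspace, and hence everywhere.

It follows that the bilinear form

$$B(q,\gamma)=\mathbb E[q'(\zeta)\gamma'(\zeta)]-c\,\mathbb E[q(\zeta)\gamma(\zeta)]$$

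has finite rank. But the product rule gives

$$B(x^2q,\gamma)-2B(xq,x\gamma)+B(q,x^2\gamma)=-2\,\mathbb E[q(\zeta)\gamma(\zeta)].$$

The left side has finite rank and the right side does not. This proves the claim.

*Step 3: all types together.* Choose $n$ so large that

$$(i-1)(n+1)^k+m(n+1)^{k-1}<i\,n^k$$

for $i=1,2$ and every size $k\ge1$ of a type. Fix a positive $\sigma$ for which Steps 1 and 2 hold with this $n$. List the $m$ functionals by increasing size of type. We show by induction that each initial segment of the list is independent for some $g$. Step 1 starts the induction.

Suppose that the functionals preceding $\ell$ are independent at $g^*$. Let $\ell$ be the $i$th functional of its type $\mathbf S$, which has size $k$. Hold $g_{e'}=g^*_{e'}$ for $e'\notin\mathbf S$. For $e'\in\mathbf S$, let $g_{e'}$ range over the span of $g^*_{e'}$ and the $n$ polynomials from Step 2. The preceding functionals are independent on a dense subset of this range.

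Let $\mathcal F$ be the span of all their values over the range. A preceding type other than $\mathbf S$ meets $\mathbf S$ in at most $k-1$ edges. By multilinearity,

$$\dim\mathcal F\le(i-1)(n+1)^k+m(n+1)^{k-1}<i\,n^k.$$

If $\ell$ depended on its predecessors throughout the dense subset, then all values of $\ell$ over the range would lie in $\mathcal F$. By Step 2, $\mathcal F$ would contain $in^k$ independent functionals, which is impossible. This completes the induction.

*Step 4: the variance.* The remaining functional is $2\operatorname{cov}(g_e(Z_u),\gamma(Z_u))$. The variable $Z_u$ has infinite support, so as $g_e$ varies this functional ranges over an infinite-dimensional space. The other $m$ functionals do not depend on $g_e$. We can therefore choose $g_e$ to make it independent of them. Q.E.D.

Now consider the matrices

$$TF\,\Psi\,(TF)^\top,\qquad\Psi\in\mathcal W,\tag{7}$$

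where $F=I+HT$ and $H$ has the special form

$$H=\sum_e\theta_eE_e+\sum_{\{e,e'\},\,e\ne e'}\theta_{ee'}\,(E_eTE_{e'}+E_{e'}TE_e).\tag{8}$$

The sums are over marked edges, and $H\in\mathcal P$ by (5). The entries of (7) are rational functions of the free parameters $(\Lambda,\theta,\Psi)$.

**Lemma 4:** Let $\pi$ be a polynomial that does not vanish identically on the family (7)–(8), and let $d\ge d_0$. Then $\pi(\Sigma)\ne0$ for almost every parameter value, in either family of models in Theorem 5.

**Proof.** We treat $\tau>0$ first. Let $h(x)_v=\sum_{u\in\mathbf N(v)}g_{u\to v}(x_u)$ and write $h=h(X)$, so that $X=T(\varepsilon+h)$. Put $D=\operatorname{cov}(\varepsilon)$, $K=\operatorname{cov}(h,\varepsilon)$ and $\Omega=\operatorname{cov}(h)$. Then

$$\Sigma=T(D+K+K^\top+\Omega)T^\top.\tag{9}$$

*Step 1: coordinates for $\Sigma$.* Define

$$J(y)=\sum_ey_eE_e,\qquad\Phi(y)=J(I-TJ)^{-1}=J+JTJ+\cdots.$$

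Let $\mathcal H\subseteq\mathcal P$ be the span of the Taylor coefficients of $\Phi$ at zero. It contains every matrix (8).

The Jacobian of $h$ with respect to $\varepsilon$ is $\Phi(y)T$, evaluated at $y_e=g_e'(X_e)$, and it is bounded by (4). For $w\in\boldsymbol\Gamma$, Gaussian integration by parts (Stein, 1981) gives $\operatorname{cov}(h_v,\varepsilon_w)=D_{ww}\,\mathbb E[\partial h_v/\partial\varepsilon_w]$. Hence the columns of $K$ indexed by $\boldsymbol\Gamma$ are those of $HTD$, where $H=\mathbb E\,\Phi(y)\in\mathcal H$.

For fixed $(\Lambda,\sigma)$, equation (9) therefore expresses $\Sigma$ as an affine function of the following coordinates:

$$H\in\mathcal H;\qquad K_{vw}\ \ \text{for }w\in\mathbf U(v)\setminus\boldsymbol\Gamma;\qquad\Omega_{vw}=\Omega_{wv}\ \ \text{for }\mathbf U(v)\cap\mathbf U(w)\ne\varnothing.\tag{10}$$

The remaining entries of $\Omega$, and of the other columns of $K$, vanish by independence.

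*Step 2: $\pi$ is non-zero in these coordinates.* For almost every $(\Lambda,\sigma)$, the polynomial $\pi$ is non-zero at some matrix (7)–(8) in which $\Psi$ has diagonal $D$. Put $\Theta=F(\Psi-D)F^\top\in\mathcal O$. If $\mathbf N(v)=\varnothing$, then row $v$ of $H$ is zero, so $\Theta_{vv}=0$.

By the definition of $\mathbf R$, we can therefore write $\Theta=K_0+K_0^\top+\Omega_0$, with $K_0$ and the symmetric matrix $\Omega_0$ supported on the positions listed in (10). The choices

$$K=HTD+K_0,\qquad\Omega=HTD(HT)^\top+\Omega_0$$

have the required supports and make (9) equal to (7). So $\pi$ is a non-zero polynomial in the coordinates (10).

*Step 3: leading terms.* Let $\ell$ be a non-zero linear functional on $\mathcal H$. Then $\ell\circ\Phi$ is a non-zero power series without constant term. We claim that its lowest homogeneous part is a combination of monomials $\prod_{e\in\mathbf S}y_e$ with $\mathbf S$ rooted.

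We have $T\Phi T=(I-\Lambda-J)^{-1}-T$. By Cramer's rule, $\det(I-\Lambda-J)\cdot\ell(\Phi)$ is a polynomial of degree at most one in each $y_e$. The determinant has a non-zero constant term, so the lowest part of $\ell\circ\Phi$ has only square-free monomials. Each monomial arises from a non-zero product $E_{e_k}T\cdots TE_{e_1}$, in which the tail of $e_1$ is an ancestor of all the tails. This proves the claim.

Filter the dual of $\mathcal H$ by the order of vanishing of $\ell\circ\Phi$, and take a basis $(\ell_i)$ adapted to this filtration. The lowest parts $\phi_i$ of the series $\ell_i\circ\Phi$ are then linearly independent. Let $n_i$ be their degrees.

Let $q=(q_e)$ range over a compact set, and consider the model with functions $\delta g_e$. It is admissible for small $\delta$, and $X-Z=O(\delta)$ uniformly in $q$ and the errors. The functions $g_e$ and $g_e'$ are bounded and Lipschitz. So, uniformly in $q$ as $\delta\to0$,

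$$\delta^{-n_i}\ell_i(H)\to\mathbb E\,\phi_i\big((g_e'(Z_e))_e\big),\qquad\delta^{-1}K_{vw}\to\sum_{e\text{ into }v}a_{e,w},\qquad\delta^{-2}\Omega_{vw}\to\sum_{\substack{e\text{ into }v\\e'\text{ into }w}}b_{e,e'}.\tag{11}$$

The sums run over the terms that are components of $\mu$, since the others vanish by independence. For the coordinates in (10) these sums are non-empty, and different coordinates use disjoint sets of components. The first limits in (11) are independent linear combinations of the $c_{\mathbf S}$. Hence the limit map is $\mu$ followed by a surjective linear map.

*Step 4: the attained coordinates have non-empty interior.* Take $(\Lambda,\sigma)$ as in Lemma 3. At some point $q^0$, a maximal Jacobian minor of $q\mapsto\mu(q\exp(-\tau x^2))$ is non-zero when $\tau=0$. Since all moments are finite, dominated convergence shows that this minor is continuous for $\tau\ge0$ and analytic for $\tau>0$. So it is non-zero for almost every $\tau>0$. Fix such a $\tau$.

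On a suitable affine subspace through $q^0$, the limit map in (11) is a local diffeomorphism. Use it as a coordinate chart, and take a small closed ball of radius $r$ in that chart. For small $\delta$, the left sides of (11) define a continuous map $\psi_\delta$ on the ball that moves each point by at most $r/2$.

For any $z$ within $r/2$ of the center, the map $x\mapsto z+x-\psi_\delta(x)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $\psi_\delta(x)=z$. Thus admissible models attain an open set of values of the coordinates (10). By Step 2, for almost every $(\Lambda,\sigma,\tau)$ some admissible $q$ has $\pi(\Sigma)\ne0$.

*Step 5: analyticity.* Fix $(\Lambda,\sigma,\tau)$. The admissible $q$ form a convex open set, and we claim that $\Sigma$ is analytic on it. Let $q^1$ be admissible. For small $\nu>0$ and complex $q$ near $q^1$, the $g_e$ are bounded on the strip $|\operatorname{Im}x|\le\nu$, and (4) holds over that strip with a uniform constant $\rho<1$.

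The map $x\mapsto T(\varepsilon+h(x))$ is then $\rho$-Lipschitz on the tube $\|\operatorname{Im}x\|\le\nu$. For real $\varepsilon$, its values have imaginary part of norm at most $\rho\nu+O(\|q-q^1\|)$. So it preserves the tube when $q$ is close to $q^1$. Its iterates starting from $Z$ converge uniformly. Hence $X-Z$ is holomorphic in $q$ and bounded uniformly in $\varepsilon$, which proves the claim.

The zero set of a non-zero analytic function on a connected open set has measure zero. Step 4 and Fubini's theorem now prove the lemma for $\tau>0$.

Finally, suppose that $G$ is acyclic and $\tau=0$. Then $\Phi$ is a polynomial, and $X$ is a polynomial in the errors and the parameters. Integration by parts remains valid. The left sides of (11) are polynomials in $(\delta,q)$, so the same uniform limits hold. Step 4 applies Lemma 3 directly, and Step 5 is immediate. Q.E.D.

When a feedback component contains several marked edges, the matrices (8) need not fill $\mathcal P$, so the linear theory for $G^*$ does not apply to the family (7)–(8). The next lemma shows that no rank is lost. Its use of cofactors is in the spirit of matrix completion arguments such as that of Geelen (1999).

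**Lemma 5:** Let $Q$ be given by (6) and (8), let $\Psi\in\mathcal W$, and let $\Delta$ be an invertible diagonal matrix. If a square sub-matrix of $M=M(\Delta Q,\Psi)$ has a transversal, then its determinant is a non-zero rational function of $(\Lambda,\theta,\Psi,\Delta)$.

**Proof.** Take a smallest counterexample and a position $(i,j)$ in one of its transversals. By minimality, the cofactor at $(i,j)$ is not identically zero (an empty determinant is 1). Choose a parameter value at which this cofactor is non-zero and $\Lambda$ is regular.

The sub-matrix is singular there, so its matrix of cofactors has rank one. Write it as $\alpha\beta^\top$, and extend $\alpha$ and $\beta$ by zeros. Then $\alpha_i\beta_j\neq0$. Since the determinant vanishes identically, $\alpha^\top\dot M\beta=0$ for every directional derivative $\dot M$ with respect to the parameters.

Write $\alpha=(\Delta^{-1}\eta,\ \xi')$ and $\beta=(\xi,\ \Delta^{-1}\eta')$, and put $Y=\eta\xi^\top+\eta'\xi'^\top$. With the entrywise inner product, the condition becomes

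$$\langle Y,\ \dot Q+\Delta^{-1}\dot\Delta Q\rangle=\eta^\top\Delta^{-1}\dot\Psi\Delta^{-1}\eta'.\tag{12}$$

*Varying $\Psi$.* The diagonal entries give $\eta_v\eta'_v=0$ for all $v$. An edge $v\leftrightarrow w$ gives $\eta_v\eta_w'+\eta_w\eta_v'=0$. The product of these two terms is zero, so both vanish. Thus

$$\eta_v\eta'_w=0\quad\text{if }v=w\text{ or }v\leftrightarrow w.\tag{13}$$

In particular, $\eta^\top\Theta\eta'=0$ for all $\Theta\in\mathcal O$.

*Varying $\theta$.* Here $\dot Q=-F^{-1}\dot H\bar F^{-1}$. Put $\tilde\eta=F^{-\top}\eta$, $\tilde\eta'=F^{-\top}\eta'$, and

$$\tilde Y=F^{-\top}Y\bar F^{-\top}=\tilde\eta(\bar F^{-1}\xi)^\top+\tilde\eta'(\bar F^{-1}\xi')^\top.$$

By (12), $\tilde Y$ is orthogonal to every matrix (8). So $\tilde Y_{vu}=0$ for every marked edge $u\to v$. Since $F^{-1}\mathcal OF^{-\top}=\mathcal O$, we also have $\tilde\eta_x\tilde\eta'_z=0$ whenever $\mathbf R(x)\cap\mathbf R(z)\neq\varnothing$.

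Let $p\in\mathbf P(v)\setminus\mathbf N(v)$. There are distinct marked edges $u\to v$ and $p\to w$ with $w\in\mathbf{An}(u)$. The term of (8) for this pair gives

$$T_{uw}\tilde Y_{vp}+T_{pv}\tilde Y_{wu}=0.\tag{14}$$

Because $p\in\mathbf R(v)\cap\mathbf R(w)$, we have $\tilde\eta_x\tilde\eta'_z=0$ for all $x,z\in\{v,w\}$. So one of $\tilde\eta$ and $\tilde\eta'$ vanishes on $\{v,w\}$, and rows $v$ and $w$ of $\tilde Y$ are linearly dependent. Hence

$$\tilde Y_{vp}\tilde Y_{wu}=\tilde Y_{vu}\tilde Y_{wp}=0.$$

Multiplying (14) by $\tilde Y_{vp}$ gives $T_{uw}\tilde Y_{vp}^2=0$, so $\tilde Y_{vp}=0$ by regularity. Thus $\tilde Y$ is orthogonal to $\mathcal P$. Since $F^{-1}\mathcal P\bar F^{-1}=\mathcal P$, so is $Y$.

*Varying $\Lambda$.* By (6), $\dot Q+\dot\Lambda\in\mathcal P$. So (12) gives $Y_{vu}=0$ for every edge $u\to v$ of $G$.

*Varying $\Delta$.* Equation (12) says that row $v$ of $Y$ is orthogonal to row $v$ of $Q=I-\Lambda-F^{-1}H$. By the preceding two steps, this means $Y_{vv}=0$.

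We have shown that $\eta_v\xi_p+\eta_v'\xi_p'=0$ whenever $p=v$ or $p\to v$ in $G^*$. Since $\eta_v\eta_v'=0$, both terms vanish. Together with (13), this says that $\alpha\beta^\top$ is zero at every allowed position, contradicting $\alpha_i\beta_j\ne0$. Q.E.D.

**Proof of Theorem 2.** By Lemma 2, every minor of $(Q^{-1}\Psi Q^{-\top})_{\mathbf A,\mathbf B}$ of order greater than $r^*(\mathbf A,\mathbf B)$ vanishes, because the corresponding sub-matrix of $M$ has no transversal. By Lemma 1 and continuity, the same holds for $\operatorname{cov}(\mathbf A,\mathbf B)$. Q.E.D.

**Proof of Theorems 3 and 5.** Given $\mathbf A$ and $\mathbf B$, use Lemma 2 to choose subsets $\mathbf A'$ and $\mathbf B'$ of size $r^*(\mathbf A,\mathbf B)$ such that $M[\mathbf A',\mathbf B']$ has a transversal. By Lemmas 2 and 5, the $(\mathbf A',\mathbf B')$ minor of

$$(\Delta Q)^{-1}\Psi(\Delta Q)^{-\top}=TF\,(\Delta^{-1}\Psi\Delta^{-1})\,(TF)^\top$$

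is not identically zero. This matrix belongs to the family (7)–(8). By Lemma 4, $\det\operatorname{cov}(\mathbf A',\mathbf B')\ne0$ for almost every parameter value.

There are finitely many pairs $(\mathbf A,\mathbf B)$. So, by Theorem 2, almost every parameter value gives rank exactly $r^*(\mathbf A,\mathbf B)$ for all of them. This proves Theorem 5, and any one such admissible value with $\tau>0$ proves Theorem 3. Q.E.D.

**Proof of Corollary 1.** We must show that $r^*(\mathbf A,\mathbf B)$ is the smallest size of a linear choke pair. The *linear end* of a walk in $G$ is its longest final segment without marked edges.

A trek of $G^*$ can be *expanded* into a trek of $G$ as follows. Replace each directed edge not in $G$ by a walk that ends with a marked edge. Replace an edge $v\leftrightarrow w$ by walks to $v$ and $w$ from a member of $\mathbf R(v)\cap\mathbf R(w)$, each of which has no edges or ends with a marked edge. The linear end of each expanded side contains only vertices of the original side.

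A linear choke pair meets every trek of $G$ from $\mathbf A$ to $\mathbf B$ on the linear end of the appropriate side, namely at the last visit to the choke set. So it t-separates $\mathbf A$ from $\mathbf B$ in $G^*$, and its size is at least $r^*(\mathbf A,\mathbf B)$.

Conversely, let $G^\circ\subseteq G^*$ consist of the unmarked edges of $G$ and the bidirected edges. Let $(\mathbf C_A;\mathbf C_B)$ be a smallest pair that t-separates $\mathbf A$ from $\mathbf B$ in $G^\circ$. Its size is at most $r^*(\mathbf A,\mathbf B)$.

Suppose the linear ends of a trek of $G$ start at $v$ and $w$. Since $\boldsymbol\Gamma=\varnothing$, the common first vertex of the trek lies in $\mathbf R(v)\cap\mathbf R(w)$. So the two linear ends form a trek of $G^\circ$. Hence the pair t-separates $\mathbf A$ from $\mathbf B$ in $G$.

Now suppose some walk from $c\in\mathbf C_A$ to $\mathbf A$ contains a marked edge and does not return to $\mathbf C_A$. By minimality, some trek of $G^\circ$ from $\mathbf A$ to $\mathbf B$ has $c$ on its left side and avoids $\mathbf C_B$ on its right side. Expand this trek, and replace the part of its left side after $c$ by the given walk. The linear ends of the result form a trek of $G^\circ$ that the pair does not block, a contradiction. The same argument applies to $\mathbf C_B$, so the pair is a linear choke pair. Q.E.D.

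**Proof of Theorem 4.** Suppose that $\pi$ vanishes on the linear SEMs over $G^*$. Rescaling rows shows that it vanishes at $Q^{-1}\Psi Q^{-\top}$ whenever $Q\in\mathcal Q$ is invertible with non-zero diagonal entries and $\Psi\in\mathcal W$ is positive definite. These pairs form a non-empty open set, so $\pi$ vanishes for all invertible $Q\in\mathcal Q$ and all $\Psi\in\mathcal W$. By Lemma 1, $\mathcal G$ entails $\pi=0$.

Conversely, suppose that $\mathcal G$ entails $\pi=0$. By Lemma 4, $\pi$ vanishes on the family (7)–(8). We claim that for regular $\Lambda$ this family contains the matrix (7) for every $H\in\mathcal P$.

*Case 1: $\boldsymbol\Gamma=\varnothing$.* Then $\mathcal W$ is the set of symmetric matrices in $\mathcal O$. By (5), $F\Psi F^\top\in\mathcal W$, so the matrix already arises with $H=0$.

*Case 2: no strongly connected component contains two marked edges.* For $p\in\mathbf P(v)\setminus\mathbf N(v)$, take distinct marked edges $u\to v$ and $p\to w$ with $w\in\mathbf{An}(u)$. Then $v\notin\mathbf{An}(p)$, since otherwise both edges would lie on a closed walk. So $T_{pv}=0$, and the matrix in (8) for this pair of edges is a non-zero multiple of the matrix unit at $(v,p)$. Hence the matrices (8) fill $\mathcal P$.

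This proves the claim. The map $H\mapsto F^{-1}H$ on $\mathcal P$ has the identity as its derivative at zero. So, by (6), the matrices $Q$ include $I-L$ for a non-empty open set of coefficient matrices $L$ of $G^*$. The rational function $\pi((I-L)^{-1}\Psi(I-L)^{-\top})$ vanishes for these $L$ and all $\Psi\in\mathcal W$, and hence vanishes identically. Q.E.D.
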